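# A Short Proof of the Identification Conditions for Independent Vector Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Fu, Phlypo, and Adalı characterized the sources that independent vector analysis (IVA) cannot identify, allowing arbitrary dependence across datasets and across samples. We give a short, self-contained proof of their theorem. In the form in which they proved it, as a test for singularity of the Fisher information matrix, it follows from taking two expectations. A second short argument proves it as a statement about all separating solutions, with no likelihood and no smoothness assumption. Both arguments obtain the condition on the covariance matrices first and Gaussianity afterward. Neither uses the theorems of Darmois–Skitovich, Cramér, or Marcinkiewicz.

## I. Motivation and Introduction

Independent component analysis (ICA) recovers independent sources from one linear mixture [1]. IVA treats several mixtures together and lets each source depend on its counterparts in the other datasets [2]. The basic question is when the data determine the sources. Anderson *et al.* [3, Thm. 1] found that there is only one obstruction: two sources have Gaussian parts on the same datasets, these parts are independent of everything else, and their covariance matrices agree after rescaling.

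The proof in [3] passes from a null vector of the Fisher information matrix (FIM) to Gaussianity, and from Gaussianity to an equation between covariance matrices. We reverse this order. The covariance equation can be had immediately, whatever the source distributions. It determines both the datasets involved and the rescaling, and Gaussianity then follows from one integration.

Section II reviews earlier proofs. Sections III–V fix the notation, the model, and the FIM. Section VI contains the theorem and its entire proof, and Section VII concludes. The Appendix goes beyond [3] by admitting sources of infinite variance.

## II. Review of Existing Identifiability Proofs

### A. Second-order statistics

Identification conditions for Gaussian, or second-order, IVA appear in [4], [5]. Lahat and Jutten gave another proof by factoring the FIM [6], and extended the analysis to multidimensional components [7]. Matrix equations like the one in Lemma 1 below occur in that work and in [3]. The second-order results do not decide identifiability for non-Gaussian sources.

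### B. General sources

The only proof for the general model that we know of is that of [3], which the recent survey [8] also cites for this result. We share its starting point, equation (2) below, and the classical fact that a linear score implies Gaussianity. A nonsingular FIM is a local property and does not by itself exclude distant solutions. This distinction is drawn in [9], where global identifiability is proved for a special model with shared sources.

### C. A single dataset

The traditional route for ICA goes through the Darmois–Skitovich theorem and its relatives [1], [10]. A more direct route uses the vanishing mixed derivatives of the log-density of independent variables. It is due to Lin [11] and Theis [12]; see also [13], and [14] for independent subspaces. Buchholz *et al.* remove the smoothness assumption by adding Gaussian noise [15, App. D]. We borrow both devices, along with Cardoso's description of a component by a projector [16]. Our contribution is to combine them so that the covariance matrix and the Hessian satisfy the same kind of identity, a single block of which yields the IVA condition.

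## III. Mathematical Preliminaries

All random variables and matrices are real. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the direct sum, $\mathrm{vec}$ stacks columns, and $e_i$ is a standard basis vector. A *scaled permutation* is a square matrix with exactly one nonzero entry in each row and column.

A vector $x\in\mathbb R^{KV}$ has one coordinate for each of $K$ datasets and $V$ samples. For $\alpha\subseteq\{1,\dots,K\}$, the subvector $x_\alpha$ keeps the datasets in $\alpha$, and $x_{\alpha^c}$ keeps the others. For $a\in\mathbb R^K$, the diagonal matrix
$$\Delta_a= I_V\otimes \mathrm{Diag}(a)$$
multiplies dataset $k$ by $a_k$.

A density $p$ has *score* $\phi$ if $\nabla p=-\phi\,p$. The gradient may be taken in the weak sense.

## IV. IVA Problem Formulation

We observe $X^{[k]}=A^{[k]}S^{[k]}\in\mathbb R^{N\times V}$ for $1\le k\le K$, with each $A^{[k]}$ invertible. The $n$th rows of $S^{[1]},\dots,S^{[K]}$ form the source $S_n\in\mathbb R^{K\times V}$. The sources $S_1,\dots,S_N$ are mutually independent, and the entries within a source may be dependent.

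As in [3], the vector $s_n=\mathrm{vec}(S_n)$ has mean zero and a finite covariance matrix $R_n$. We take $R_n$ to be nonsingular, which is automatic in [3] because the sources there have densities. The covariance matrix of $s_{n,\alpha}$ is $R_{n,\alpha}$.

Invertible demixing matrices $W^{[k]}$ give estimates $Y^{[k]}=G^{[k]}S^{[k]}$, where $G^{[k]}=W^{[k]}A^{[k]}$. Their rows are grouped into $Y_1,\dots,Y_N$ in the same way. The sources *can be identified* if mutual independence of $Y_1,\dots,Y_N$ forces every $G^{[k]}$ to be a scaled permutation. As in [3, Thm. 1], the permutation may vary with $k$.

## V. IVA Fisher Information Matrix

We say that *the FIM exists* if each $s_n$ has a density $p_n$ whose score $\phi_n=\phi_n(s_n)$ has finite second moments. Integration by parts then gives
$$E\{\phi_n s_n^{\mathsf T}\}=I. \tag{1}$$

The log-likelihood is $\sum_n\log p_n(\mathrm{vec}\,Y_n)+V\sum_k\log|\det W^{[k]}|$. For $m\ne n$, its derivative with respect to $[G^{[k]}]_{m,n}$, at the solution where every $G^{[k]}=I$, is $-\phi_m^{\mathsf T}\Delta_{e_k}s_n$. The FIM block $F_{m,n}$ is the covariance matrix of these $K$ zero-mean variables together with the $K$ obtained by exchanging $m$ and $n$. Hence $F_{m,n}$ is singular if and only if
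$$\phi_m^{\mathsf T}\Delta_a s_n=s_m^{\mathsf T}\Delta_b\phi_n\quad\text{almost surely, for some }(a,b)\ne(0,0). \tag{2}$$
Singularity of some $F_{m,n}$ is the test of nonidentifiability used in [3].

## VI. IVA Identification Conditions

**Definition 1** ($\alpha$-Gaussian [3]). The source $S_n$ has an *$\alpha$-Gaussian component* if $s_{n,\alpha}$ is independent of $s_{n,\alpha^c}$ and is zero-mean Gaussian with nonsingular covariance matrix.

Part (a) below is the statement that the proof in [3] addresses. Part (b) is the theorem read literally. Each part is proved without the other.

**Theorem 1** (IVA Nonidentifiability). *Let $(\star)$ be the condition that, for some $m\ne n$ and $\alpha\ne\emptyset$, both $S_m$ and $S_n$ have $\alpha$-Gaussian components and*
$$R_{m,\alpha}=(I_V\otimes D)\,R_{n,\alpha}\,(I_V\otimes D) \tag{3}$$
*for some nonsingular diagonal matrix $D=\mathrm{Diag}(d_k:k\in\alpha)$.*

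*(a) If the FIM exists, then some $F_{m,n}$ is singular if and only if $(\star)$ holds.*

*(b) Whether or not the FIM exists, the sources cannot be identified if and only if $(\star)$ holds.*

Rescaling a row of a source affects none of these properties. We therefore assume that the first sample of every row has unit variance. The two lemmas used in the proofs are stated and proved directly after them.

*Proof of (a).* Suppose (2) holds. Multiply it by $s_n^{\mathsf T}$ and average over $s_n$ with $s_m$ fixed. By independence and (1),
$$\phi_m^{\mathsf T}\Delta_aR_n=s_m^{\mathsf T}\Delta_b. \tag{4}$$
Multiply on the left by $s_m$ and average again to get $\Delta_aR_n=R_m\Delta_b$. By Lemma 1, $a=b$ and (3) holds on $\alpha=\{k:a_k\neq0\}$.

Now (4) reads $\Delta_a\phi_m=R_n^{-1}\Delta_as_m$, so $\phi_{m,\alpha}=Cs_{m,\alpha}$ for a constant matrix $C$. By (1), $C=R_{m,\alpha}^{-1}$, and Lemma 2 gives $S_m$ an $\alpha$-Gaussian component. Since $a=b$, (2) is symmetric in $m$ and $n$, so $S_n$ has one too.

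Conversely, under $(\star)$ we have $\phi_{j,\alpha}=R_{j,\alpha}^{-1}s_{j,\alpha}$ for $j=m,n$. By (3), equation (2) holds with $a_k=d_k$ and $b_k=1/d_k$ on $\alpha$, and $a_k=b_k=0$ elsewhere. ∎

*Proof of (b).* $(\Leftarrow)$ Under $(\star)$, the vectors $s_{m,\alpha}$ and $(I_V\otimes D)s_{n,\alpha}$ are independent copies of one zero-mean Gaussian vector, and the pair is independent of all other source entries. Rotating the pair therefore preserves the joint law of the sources. In each dataset $k\in\alpha$, this rotation acts on rows $m$ and $n$ by
$$\begin{bmatrix}\cos\theta& d_k\sin\theta\\ -d_k^{-1}\sin\theta&\cos\theta\end{bmatrix}, \tag{5}$$
which is not a scaled permutation for $0<\theta<\pi/2$.

$(\Rightarrow)$ Suppose $Y_1,\dots,Y_N$ are independent and some $G^{[l]}$ is not a scaled permutation. Being invertible, it has a row $i$ with at least two nonzero entries. Choose $m$ with $[(G^{[l]})^{-1}]_{m,i}\ne0$, and then $n\ne m$ with $[G^{[l]}]_{i,n}\neq0$.

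Stack $s_1,\dots,s_N$ into $s$. Let $P$ be the projector that applies $(G^{[k]})^{-1}e_ie_i^{\mathsf T}G^{[k]}$ to each sample of each dataset $k$, and let $Q=I-P$. The $(m,n)$ and $(n,m)$ blocks of $P$ have the form $\Delta_a$ and $\Delta_b$, with $a_l\ne0$. The vector $Ps$ is a function of $Y_i$, and $Qs$ is a function of the other $Y_j$. Hence
$$Ps\ \text{ and }\ Qs\ \text{ are independent.} \tag{6}$$

*Covariance.* Let $R=\bigoplus_jR_j$. By (6), $PRQ^{\mathsf T}=0$, so $PR=PRP^{\mathsf T}$ is symmetric. The $(m,n)$ block of $PR=RP^{\mathsf T}$ is $\Delta_aR_n=R_m\Delta_b$. By Lemma 1, $a=b$ and (3) holds on $\alpha=\{k:a_k\ne0\}$.

*Hessian.* Let $u=s+z$, where $z\sim\mathcal N(0,R)$ is independent of $s$. The blocks of $z$ are independent, and so are $Pz$ and $Qz$, because $PRQ^{\mathsf T}=0$. Thus the blocks $u_j$ are independent, and so are $Pu$ and $Qu$. As Gaussian convolutions, all of these have smooth positive densities (on the ranges of $P$ and $Q$ for the last two). The negative log-density of $u$ therefore splits into smooth terms in two ways:
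$$\sum_j\ell_j(x_j)=f(Px)+g(Qx).$$
Differentiating along the range of $P$ and then along the range of $Q$ annihilates the right side. So the Hessian $H=\bigoplus_jH_j(x_j)$ satisfies $P^{\mathsf T}HQ=0$, and $P^{\mathsf T}H=P^{\mathsf T}HP$ is symmetric. Since $a=b$, the $(m,n)$ block of $P^{\mathsf T}H=HP$ is
$$\Delta_aH_n(x_n)=H_m(x_m)\Delta_a\quad\text{for all }x_m,x_n. \tag{7}$$
Set $x_m=0$ and integrate in $x_n$ to get $\Delta_a\nabla\ell_n(x_n)=H_m(0)\Delta_ax_n+\text{const}$. The $\alpha$-part of the score $\nabla\ell_n$ is thus $Cx_{n,\alpha}+c$, where $C$ is symmetric because it is a principal submatrix of $H_n$. By Lemma 2, $u_n$ has an $\alpha$-Gaussian component.

*Removing the noise.* It follows that the covariance matrix $2R_n$ of $u_n$ has only zeros between $\alpha$ and $\alpha^c$, and that the characteristic function of $u_n$ is $\exp(-t_\alpha^{\mathsf T}R_{n,\alpha}t_\alpha)$ times a function of $t_{\alpha^c}$. Dividing by $\exp(-\frac12t^{\mathsf T}R_nt)$ shows that the characteristic function of $s_n$ is $\exp(-\frac12t_\alpha^{\mathsf T}R_{n,\alpha}t_\alpha)$ times a function of $t_{\alpha^c}$. Hence $S_n$ has an $\alpha$-Gaussian component. Transposing (7) exchanges $m$ and $n$, so $S_m$ has one too. ∎

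**Lemma 1.** *Under the unit-variance normalization, suppose $\Delta_aR_n=R_m\Delta_b$ with $(a,b)\neq(0,0)$. Then $a=b$, and (3) holds on the nonempty set $\alpha=\{k:a_k\ne0\}$ with $d_k=\mathrm{sign}(a_k)$.*

*Proof.* The diagonal entries belonging to the first sample give $a=b$. Let $r$ and $r'$ be corresponding entries of $R_n$ and $R_m$, in a row from dataset $k\in\alpha$ and a column from dataset $l\in\alpha$. The equation and its transpose give
$$a_kr=a_lr',\qquad a_lr=a_kr'.$$
Multiplying these gives $|r|=|r'|$, and either one then gives $r'=d_kd_l\,r$. ∎

**Lemma 2.** *If the score of a zero-mean source satisfies $\phi_\alpha(x)=Cx_\alpha+c$ almost surely, with $C$ symmetric, then the source has an $\alpha$-Gaussian component.*

*Proof.* Let $p$ be the density and let $q(x_\alpha)=\frac12x_\alpha^{\mathsf T}Cx_\alpha+c^{\mathsf T}x_\alpha$. The gradient of $p\,e^{q}$ in $x_\alpha$ vanishes, so $p(x)=e^{-q(x_\alpha)}h(x_{\alpha^c})$ almost everywhere. The product form gives independence. Integrability forces $C$ to be positive definite, so the first factor is a multiple of a nonsingular Gaussian density. ∎

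The rotation (5) preserves the source distributions and can be arbitrarily close to the identity. The forward direction of (b) restricts neither the size of the $G^{[k]}$ nor the distributions of the estimates. Local and global identifiability therefore coincide for IVA, whether the source distributions are known or unknown.

### A. Special Cases

With independent and identically distributed samples, a source has an $\alpha$-Gaussian component exactly when one of its columns does, and (3) becomes $R_{m,\alpha}=DR_{n,\alpha}D$ for the covariance matrices of a single column. For $K=1$, the obstruction is a pair of Gaussian sources with proportional covariance matrices. For $K=V=1$, it is any pair of Gaussian sources [1]. These are Theorems 3–5 of [3].

### B. Comparison with the Original Proof

The argument in [3] derives the entries of the FIM and then follows a chain of ten equivalent statements, supported by a lemma on a functional equation. In part (a), two expectations and Lemma 1 replace the chain, and (4) gives the solution of the functional equation explicitly. No entry of the FIM is evaluated.

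The new order also settles two steps that need further argument in [3]. The first is the assertion that $a$ and $b$ have the same support, which we read off a diagonal. The second is the closing claim that either $R_{n,\alpha}$ is diagonal or $a_kb_k=1$ on $\alpha$. This fails, even up to a common factor, for
$$V=1,\qquad R_m=R_n=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}\oplus[1],\qquad a=b=(1,1,2)^{\mathsf T}.$$
Lemma 1 shows that the conclusion (3) is nevertheless correct, and it needs no case distinction.

## VII. Conclusion

The IVA identification conditions reduce to the equation $\Delta_aR_n=R_m\Delta_b$ and the integration of a linear score. Both ingredients come directly from a null vector of the FIM, and also from a spurious separating solution. The second route shows that the conditions of [3] are global and that they apply to sources without densities, such as discrete ones. It would be natural to try the same projector argument on non-Gaussian versions of the subspace model in [7].

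## Appendix: Sources of Infinite Variance

This extension is not needed for the theorem of [3]. We show that part (b) also holds for arbitrary sources with densities, where entries that have a mean are centered. The direction $(\Leftarrow)$ and the construction of $P$ in (6) used no moment assumption.

Call row $k$ of $S_j$ *isolated* if, for every $j'\ne j$, the blocks $P_{j,j'}$ and $P_{j',j}$ vanish on dataset $k$. We first show that all other rows have finite variances.

On a small cube about the origin, the logarithm $\psi(t)=\sum_j\psi_j(t_j)$ of the characteristic function of $s$ equals $\psi(P^{\mathsf T}t)+\psi(Q^{\mathsf T}t)$. Its distributional Hessian $\Psi=\bigoplus_j\Psi_j(t_j)$ thus satisfies $P\Psi Q^{\mathsf T}=0$. As before,
$$P_{j,j'}\Psi_{j'}(t_{j'})=\Psi_j(t_j)P_{j',j},\qquad j\ne j'.$$
The two sides depend on disjoint variables, so both are constant. If $P_{j,j'}$ is nonzero on dataset $k$, then the rows of $\Psi_{j'}$ and the columns of $\Psi_j$ belonging to that dataset are constant. Each entry in row $k$ of $S_j$ or $S_{j'}$ then has a log-characteristic function that is quadratic near zero. A random variable whose characteristic function is twice differentiable at zero has finite variance [17, Sec. 2.3].

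Since $P^2=P$, an isolated row appears unchanged in exactly one of $Ps$ and $Qs$, and it enters none of their other coordinates. Replace each of its entries $\xi$ by $\arctan\xi-E\{\arctan\xi\}$. The new sources are independent, have densities and finite covariance matrices, and still satisfy (6) with the same $P$. The proof of (b) gives $(\star)$ for them, with $\alpha$ the support of $a$. Rows $k\in\alpha$ of $S_m$ and $S_n$ are not isolated and so were not changed, and every change made was invertible. Hence $(\star)$ holds for the original sources. ∎

## References

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[2] T. Kim, T. Eltoft, and T.-W. Lee, "Independent vector analysis: An extension of ICA to multivariate components," in *Independent Component Analysis and Blind Signal Separation*, LNCS vol. 3889, 2006, pp. 165–172.

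[3] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," arXiv:1303.7474, 2013.

[4] J. Vía, M. Anderson, X.-L. Li, and T. Adalı, "Joint blind source separation from second-order statistics: Necessary and sufficient identifiability conditions," in *Proc. ICASSP*, 2011.

[5] M. Anderson, T. Adalı, and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 4, pp. 1672–1683, 2012.

[6] D. Lahat and C. Jutten, "An alternative proof for the identifiability of independent vector analysis using second order statistics," in *Proc. ICASSP*, 2016.

[7] D. Lahat and C. Jutten, "Joint independent subspace analysis: Uniqueness and identifiability," *IEEE Trans. Signal Process.*, vol. 67, no. 3, 2019.

[8] M. Arvila, K. Nordhausen, M. Sipilä, and S. Taskinen, "Independent vector analysis – an introduction for statisticians," arXiv:2506.16175, 2025.

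[9] H. Richard, P. Ablin, B. Thirion, A. Gramfort, and A. Hyvärinen, "Shared independent component analysis for multi-subject neuroimaging," arXiv:2110.13502, 2021.

[10] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[11] J. K. Lin, "Factorizing multivariate function classes," in *Proc. NIPS*, 1997.

[12] F. J. Theis, "A new concept for separability problems in blind source separation," *Neural Comput.*, vol. 16, 2004.

[13] A. Hyvärinen, I. Khemakhem, and R. Monti, "Identifiability of latent-variable and structural-equation models: From linear to nonlinear," arXiv:2302.02672, 2023.

[14] H. W. Gutch and F. J. Theis, "Uniqueness of linear factorizations into independent subspaces," *J. Multivariate Anal.*, vol. 112, 2012.

[15] S. Buchholz, M. Besserve, and B. Schölkopf, "Function classes for identifiable nonlinear independent component analysis," in *Proc. NeurIPS*, 2022, arXiv:2208.06406.

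[16] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proc. ICASSP*, vol. 4, 1998, pp. 1941–1944.

[17] E. Lukacs, *Characteristic Functions*, 2nd ed. London: Griffin, 1970.
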